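# What Is the Price of Interactions Between Steps in Outcome-Based Offline Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning from trajectory outcomes is efficient when the outcome adds up the latent step rewards, and can require $2^H$ trajectories when it multiplies all $H$ of them. We ask what happens when only a few steps interact at a time. We first study deterministic MDPs and outcomes built from interactions among at most $d$ steps, which may be arbitrarily far apart. With state–action concentrability $C$ and $N$ candidate rewards, the minimax sample complexity at long horizons is
$$C\,(H/d)^d\,e^{(d-1)C}\,\log N/\varepsilon^2$$
up to a factor $2^{O(d)}$. The exponential thus moves from the horizon to the concentrability coefficient. We then show that the affine Bellman aggregations of Ren and Xie (2026) behave like pairwise interactions. If their cumulative discount varies by a bounded factor, they cost $\Theta(CH^2e^C\log N/\varepsilon^2)$, with no identifiability condition on the rewards. Finally, we allow stochastic transitions with $S$ states per layer. For an outcome that depends on two steps, the sample complexity remains bounded uniformly in the horizon, but it is $\exp(2^{\Theta(S)})$ even at constant concentrability.

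## 1 Introduction

Offline reinforcement learning is useful because a dataset can cover every step of a good policy without containing any of its trajectories. This remains enough when each trajectory carries a single label, provided that the label is a sum of step rewards (Jia et al., 2025; Yuan et al., 2025). Ren and Xie (2026) replace the sum by a known aggregation rule $\sigma$. For the product of all $H$ rewards they prove an $\Omega(2^H)$ lower bound, with deterministic transitions and constant concentrability. For a class of affine rules they give upper bounds in terms of two instance-dependent coefficients, $\kappa_\mu(\sigma)$ and $\chi_\mu(\sigma)$.

In a sum no two steps interact, and in the product all of them do. Many outcomes lie in between. A plan may earn credit only if it is later carried out, or an early mistake may reduce the value of later progress. This suggests a question:

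> *What does it cost to let two steps, or $d$ steps, interact?*

An interaction between two steps shows up in trajectories that take both, and concentrability only says that each is taken often. The behavior policy can keep replacing the trajectories on the optimal path by new ones, so that few of those present early are still present late. One might expect the overlap to decay exponentially with the distance between the steps.

We show that this decay stops. If every step of a path has probability at least $1/C$, then any two of its steps have joint probability at least $e^{1-C}/C$, however far apart they are (Lemma 1). This yields a change of trajectory measure for interactions of any order (Lemma 2). Each additional order multiplies the sample complexity by about $He^C$, and both factors are necessary.

Stochastic transitions raise a second question:

> *Does coverage of single steps still control distant pairs when the optimal policy has many paths?*

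In a tabular MDP it does, uniformly in the horizon. However, the price is doubly exponential in the number of states.

**Our contributions.** First, we determine the minimax sample complexity of order-$d$ outcomes in deterministic MDPs, including the exact exponent $(d-1)C$ (Theorems 1 and 2). The previously known inequality is the case $d=1$. Second, we give matching bounds for affine Bellman aggregations that involve neither $\kappa_\mu$ nor $\chi_\mu$ (Theorem 3). Third, we prove doubly exponential upper and lower bounds under stochastic transitions (Theorems 4 and 5). Related work is discussed in Appendix A.

## 2 Preliminary

**MDPs and outcomes.** We consider finite layered MDPs of horizon $H$. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$, and we call the random initial state $s_1$ the *prompt*. The MDP is *deterministic* if its transitions are deterministic and no state is reachable from two different prompts. This includes every MDP with deterministic transitions and a fixed initial state.

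For a known rule $\sigma:[0,1]^H\to[0,1]$ and step rewards $r_h(s,a)\in[0,1]$, let
$$R_r(\tau)=\sigma\big(r_1(s_1,a_1),\dots,r_H(s_H,a_H)\big),\qquad J_r(\pi)=\mathbb E_\pi[R_r(\tau)].$$
The true reward $r^\star$ belongs to a known class $\mathcal R$ of size at most $N$, where $N\ge2$. We write $J=J_{r^\star}$.

**Offline data and coverage.** The learner receives $n$ i.i.d. pairs $(\tau,Y)$. The trajectory is drawn from a Markov behavior policy $\mu$, and $Y\in[0,1]$ has conditional mean $R_{r^\star}(\tau)$. Let $d_h^\pi$ denote state–action occupancy. We assume that some deterministic optimal policy $\pi^\star$, possibly history dependent, satisfies
$$C_{sa}(\pi^\star)=\max_{h,s,a}\frac{d_h^{\pi^\star}(s,a)}{d_h^\mu(s,a)}\le C .$$
We also write $\mu(\cdot)$ for probabilities under the behavior policy.

**Sample complexity.** For a family of problems, $n^\star(\varepsilon)$ is the smallest $n$ for which some learner is $\varepsilon$-optimal with probability at least $0.9$ on every member. To isolate the effect of supervision, we take the dynamics to be known (see Remark 1). Our lower bounds hold even if $\mu$ is known too.

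## 3 Offline RL with Low-Order Outcomes

A function of $H$ arguments has *order at most $d$* if it is a sum of functions that each depend on at most $d$ arguments. The cumulative reward has order 1, and the all-success outcome has order $H$. For binary rewards, the probability that $d$ randomly audited steps are all correct has order at most $d$. For $1\le d\le H$, define
$$\Lambda_d=C\,(H/d)^d\,e^{(d-1)C}.$$

### 3.1 Algorithm

All our upper bounds use the standard pessimistic version-space learner (Xie et al., 2021; Zhan et al., 2024). Let $\widehat L(r)$ be the empirical mean of $(Y-R_r(\tau))^2$, and let $\iota=\log(N/\delta)$. The learner computes
$$\widehat{\mathcal R}=\Big\{r\in\mathcal R:\widehat L(r)\le\min_{r'\in\mathcal R}\widehat L(r')+\frac{6\iota}{n}\Big\},\qquad \widehat\pi\in\arg\max_\pi\min_{r\in\widehat{\mathcal R}}J_r(\pi),$$
where $\pi$ ranges over deterministic, possibly history-dependent policies. It does not need to know $\mu$, $C$ or $d$.

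**Remark 1 (Unknown dynamics).** Suppose a confidence set contains the true dynamics, and each of its members gives $\pi^\star$ a trajectory law within total variation $\zeta$ of the true one. Including this set in the inner minimum adds at most $\zeta$ to each upper bound below.

### 3.2 Theoretical Analysis

Fix a prompt in a deterministic MDP and condition on it. Then $\pi^\star$ follows one path $\tau^\star=(x_1,\dots,x_H)$, where $x_h=(s_h^\star,a_h^\star)$, and coverage says that $\mu(x_h)\ge1/C$ for all $h$.

**Lemma 1 (Two visits).** *For all $1\le i<j\le H$,*
$$\mu(x_i\mid s_j^\star)\ \ge\ \Big(1+\frac{C-1}{j-i}\Big)^{-(j-i)}\ \ge\ e^{1-C}.$$

To see why, dye the probability mass that takes $x_i$. Diluting the dye along $\tau^\star$ by a factor $e$ takes about $1/C$ of cleaner mass. That mass is then too strongly dyed to dilute it further. Since the total mass is one, there can be only about $C$ such dilutions.

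**Lemma 2 (Higher-order change of trajectory measure).** *In a deterministic MDP, let $f(\tau)$ have order at most $d$ in the pairs $(s_h,a_h)$. Then*
$$\mathbb E_{\pi^\star}[f^2]\le K_d\,\mathbb E_\mu[f^2],\qquad K_d=1+C\sum_{m=1}^d\binom Hm e^{(m-1)(C-1)}\le e\Lambda_d .$$

**Theorem 1 (Upper bound).** *Suppose the MDP is deterministic and $\sigma$ has order at most $d$. With probability at least $1-\delta$,*
$$J(\pi^\star)-J(\widehat\pi)\le9\sqrt{\frac{\Lambda_d\log(N/\delta)}{n}}.$$

The lemmas are proved in Appendix B and the theorem in Appendix C.

### 3.3 Lower Bound

**Theorem 2 (Lower bound).** *Let $C\ge4$, $H\ge3dC^2$ and $\varepsilon\le1/16$. There is a multilinear $\sigma$ of degree $d$, and a family of deterministic problems with two actions and at most three states per layer and prompt, for which*
$$n^\star(\varepsilon)\ \ge\ c\cdot102^{-d}\,\frac{\Lambda_d\log N}{\varepsilon^2},$$
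*where $c>0$ is a universal constant.*

The proof is in Appendix D.

**Remark 2 (Tightness).** For fixed $d$, the two theorems match up to a constant, jointly in $H$, $C$, $N$ and $\varepsilon$. They also connect the two lower bounds of Ren and Xie. Taking $d=1$, $\log N\asymp H$ and outcomes rescaled to $[0,H]$ gives $CH^4/\varepsilon^2$. Taking $C=4$ and $d=\lfloor H/48\rfloor$ gives $2^{\Omega(H)}$.

**Remark 3 (Comparison with process supervision).** Suppose the step rewards themselves are observed. If a candidate is wrong somewhere on the optimal path of a prompt, a trajectory from that prompt refutes it with probability at least $1/C$. Hence $O(C\log N/\varepsilon)$ trajectories suffice for every $\sigma$. The exponential dependence on $C$ is caused by the outcome-level labels.

## 4 Offline RL with Affine Bellman Aggregations

The generalized objectives of Ren and Xie are defined by a backward recursion from a terminal constant, with stage maps
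$$\sigma_h(u,v)=\gamma_h(u)\,v+b_h(u).$$
Here $u$ is the step reward and $v$ is the continuation return, so $\gamma_h$ is a discount that depends on the unknown reward. Such a rule typically has order $H$, and Theorem 1 gives nothing useful for it. We show that it is nevertheless only as hard as a pairwise interaction.

For discounts bounded away from zero, define the *spread*
$$\omega=\prod_{h=1}^H\frac{\sup_u\gamma_h(u)}{\inf_u\gamma_h(u)}.$$

**Theorem 3 (Affine aggregations).** *Consider deterministic MDPs with $H\ge2$.*

*(a) For every affine aggregation with spread $\omega$, with probability at least $1-\delta$,*
$$J(\pi^\star)-J(\widehat\pi)\le5\,\omega H\sqrt{\frac{Ce^{C}\log(N/\delta)}{n}}.$$

*(b) Let $\omega\in(1,2]$, $C\ge4$, $H\ge6C^2$ and $\varepsilon\le(\log\omega)/64$. There is an affine aggregation with spread $\omega$, with $\gamma_h\in(0,1]$ and with 1-Lipschitz $\gamma_h$ and $b_h$, for which*
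$$n^\star(\varepsilon)=\Omega\big(CH^2e^C\log N/\varepsilon^2\big).$$

The two parts are proved in Appendices C and D.

**Remark 4 (Comparison with generalized OPAC).** The guarantee of Ren and Xie scales with $\kappa_\mu(\sigma)$, which is infinite whenever two rewards that differ on the support of $\mu$ give the same outcomes. Theorem 3 does not require the rewards to be identifiable. Their guarantee, on the other hand, allows stochastic transitions.

At $\omega=1$ the rule has order 1 and costs $O(CH\log N/\varepsilon^2)$. Part (b) shows that an arbitrarily slight dependence of the discount on the reward can multiply this by $He^C$ once $\varepsilon$ is small. The all-success rule is the other extreme, with $\gamma_h(u)=u$ and $\omega=\infty$.

## 5 Offline RL with Stochastic Transitions

We now take an outcome that depends on $d$ fixed steps. The simplest example is $\sigma(u)=u_1u_H$, which requires the first and last steps both to succeed. In a deterministic MDP, Lemma 1 shows that $O(Ce^C\log N/\varepsilon^2)$ trajectories suffice for it, whatever the number of states.

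With stochastic transitions, different parts of the optimal policy's mass can be diluted at different times. Mass that has diluted one part can then be reused on another. We show that the number of states limits this reuse, at every horizon.

**Theorem 4 (Horizon-free upper bound).** *Suppose the MDP has at most $S$ states per layer and $A$ actions, and $\sigma$ depends on at most $d$ coordinates. For $\varepsilon\in(0,1)$, let $L=2^{28S+9}(2dSAC/\varepsilon)^4$. If*
$$n\ge96\,C\,2^{(d-1)L}\log(N/\delta)/\varepsilon^2,$$
*then $\widehat\pi$ is $\varepsilon$-optimal with probability at least $1-\delta$.*

**Theorem 5 (Doubly exponential lower bound).** *Let $\sigma(u)=u_1u_H$, $C\ge14$, $S\ge7$ and $H\ge CS^S$. There is an MDP with at most $S$ states per layer, two actions, two candidate rewards and noiseless labels such that, for every $\varepsilon<1/2$,*
$$\log_2 n^\star(\varepsilon)\ \ge\ \frac{C}{21}\,2^{\lfloor(S-3)/4\rfloor}.$$

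The proofs are in Appendices E and F. With the other parameters fixed, the worst sample complexity over all horizons is therefore $\exp(2^{\Theta(S)})$.

## 6 Conclusion

Coverage of single steps controls interactions between distant steps, at a price that does not grow with the distance. In deterministic MDPs each additional order of interaction costs a factor $He^C$, and reward-dependent discounting counts as one such order. With stochastic transitions, even one pairwise interaction can cost doubly exponentially many trajectories in the number of states.

**Limitations.** Theorems 1 and 2 differ by a factor $2^{O(d)}$, and the lower bound needs $H\ge3dC^2$. Theorems 4 and 5 differ in the constant multiplying $S$ and in the power of $C$. Theorem 4 covers outcomes on $d$ fixed steps, not all outcomes of order $d$. We make no claim of computational efficiency.

# Appendix

## A Related Work

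**Outcome-based offline RL.** Jia et al. (2025) introduced the change of trajectory measure for additive functions. Yuan et al. (2025) improved its constant to $HC$ by an orthogonal decomposition along the trajectory. Lemma 2 iterates that idea on conditioned chains, and Lemma 1 controls the resulting weights. For unrestricted trajectory rewards, Zhan et al. (2024) show that per-step coverage does not give polynomial sample complexity. The model we use is due to Ren and Xie (2026).

**Coverage of several coordinates.** Dong and Ma (2023) study the extrapolation of additive models from marginal coverage. Simchowitz et al. (2023) study bilinear models under an additional overlap condition. Kwon et al. (2024) use multi-step coverage coefficients for latent MDPs. Here multi-step coverage is derived from single-step coverage.

**Nonhomogeneous Markov chains.** The reverse martingale of Appendix B, and its interpretation as the concentration of a dye, come from the decomposition–separation theory of Blackwell (1945), Cohn and Sonin, surveyed in Sonin (2008). Sonin (1987) showed that a bounded martingale with boundedly many values at each time admits deterministic barriers that it crosses finitely often in expectation. Lemma 6 is a quantitative relative of that theorem on a logarithmic scale.

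Our hard instances borrow two classical engineering devices, repeated rinsing and countercurrent exchange. The recursion that saves states in Appendix F resembles the reversible simulation of Bennett (1989).

## B Technical Lemmas

### B.1 A Reverse Martingale

Let $X_i,\dots,X_j$ be a finite Markov chain under $\mu$, fix a value $x$, and put $u_h=\mu(X_i=x\mid X_h)$. The Markov property gives $\mathbb E[u_t\mid X_{t'}]=u_{t'}$ for $t\le t'$. For $\theta>0$, define
$$\Gamma_\theta(t,t')=\mathbb E\min\{u_{t'}/\theta,1\}-\mathbb E\min\{u_t/\theta,1\}.$$

**Lemma 3 (Jensen gap).** *For $t\le t'$,*
$$\Gamma_\theta(t,t')=\mathbb E\min\Big\{\mathbb E[(u_t/\theta-1)_+\mid X_{t'}],\ \mathbb E[(1-u_t/\theta)_+\mid X_{t'}]\Big\}.\tag{1}$$
*The first entry attains the minimum where $u_{t'}\le\theta$, and the second where $u_{t'}\ge\theta$. Moreover, $\Gamma_\theta$ lies in $[0,1]$ and is additive over adjacent time intervals.*

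*Proof.* Call the two entries $P$ and $Q$, so that $Q-P=1-u_{t'}/\theta$. Since $\min\{y,1\}=1-(1-y)_+$, the gap conditional on $X_{t'}$ equals $Q-(Q-P)_+=\min\{P,Q\}$. The last sentence follows from (1) and the definition. ∎

*Proof of Lemma 1.* Take $X_i=(s_i,a_i)$, $X_h=s_h$ for $h>i$, and $x=x_i$. Let $u_h^\star>0$ be the value of $u_h$ on $\tau^\star$, and define
$$m_h=\min_{i\le t\le h}u_t^\star,\qquad \phi_h=\mathbb E\min\{u_h/m_h,1\}.$$
Then $m_i=1$, $\phi_i=\mu(x_i)\ge1/C$ and $\phi_j\le1$. Since $m_{h+1}\le m_h$,
$$\phi_{h+1}-\phi_h\ \ge\ \Gamma_{m_{h+1}}(h,h+1)\ \ge\ \frac1C\Big(\frac{m_h}{m_{h+1}}-1\Big).$$

The second inequality is trivial if $m_{h+1}=m_h$. Otherwise $m_{h+1}=u^\star_{h+1}$, so the first entry of (1) attains the minimum at $s_{h+1}^\star$. Step $x_h$ has probability at least $1/C$, leads to $s_{h+1}^\star$, and has $u_h=u_h^\star\ge m_h$. This gives the inequality.

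Summing over $h$ yields $\sum_{h=i}^{j-1}(m_h/m_{h+1}-1)\le C-1$. By the AM–GM inequality,
$$\frac1{u_j^\star}\le\prod_{h=i}^{j-1}\frac{m_h}{m_{h+1}}\le\Big(1+\frac{C-1}{j-i}\Big)^{j-i}.\qquad∎$$

### B.2 Change-of-Measure Tools

Keep the prompt fixed, and append a common terminal state $s^\star_{H+1}$. For $j\le H+1$, let $\mathbb E_j$ denote expectation over the first $j-1$ steps under $\mu(\cdot\mid s_j^\star)$. Let $f$ be a function of prefixes that end in $s_j^\star$. We call $f$ *$k$-controlled* if
$$f(x_1,\dots,x_{j-1})^2\le k\,\mathbb E_j[f^2].$$
For $h<j$ and a prefix $p$ ending in $s_h^\star$, define
$$\nabla_hf(p)=\mathbb E[f(p,q)\mid x_h,s_j^\star]-\mathbb E[f(p,q)\mid s_h^\star,s_j^\star].$$
The expectations are over $q$, the steps $h,\dots,j-1$. By the Markov property, the two laws of $q$ do not depend on $p$.

**Lemma 4 (One level of expansion).** *If $\nabla_hf$ is $k_h$-controlled for every $h<j$, then $f$ is $k$-controlled with*
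$$k=1+\sum_{h<j}\frac{k_h}{\mu(x_h\mid s_j^\star)}.$$

*Proof.* Let $M_h=\mathbb E_j[f\mid\text{first }h\text{ steps}]$. The first $h-1$ steps determine $s_h$. Hence, on the event that step $h$ is $x_h$, the increment $M_h-M_{h-1}$ equals $\nabla_hf$ evaluated at the prefix. Telescoping along $\tau^\star$ gives
$$f(x_1,\dots,x_{j-1})=\mathbb E_jf+\sum_{h<j}\nabla_hf(x_1,\dots,x_{h-1}).$$
Given $x_h$ and $s_j^\star$, the first $h-1$ steps have law $\mu(\cdot\mid s_h^\star)$. Orthogonality of martingale increments therefore gives
$$\mathbb E_j[f^2]\ge(\mathbb E_jf)^2+\sum_{h<j}\mu(x_h\mid s_j^\star)\,\mathbb E_h[(\nabla_hf)^2].$$
Apply the hypothesis and the Cauchy–Schwarz inequality to the first display, and then use the second. ∎

*Proof of Lemma 2.* If $f$ has order at most $d$, then $\nabla_hf$ has order at most $d-1$. Indeed, a term of $f$ that involves only steps before $h$ cancels, and every other term involves at most $d-1$ such steps.

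Put $B=e^{C-1}$. We claim that, for $j\le H$, every function of order at most $d$ on prefixes ending in $s_j^\star$ is controlled with constant
$$\sum_{m=0}^d\binom{j-1}mB^m.\tag{2}$$
Constants are 1-controlled, which is the case $d=0$. The induction step follows from Lemmas 1 and 4 and the identity $\sum_{h<j}\binom{h-1}{m}=\binom{j-1}{m+1}$.

For $j=H+1$, the same step applies with $1/\mu(x_h)\le C$ in place of $B$, and it gives the constant $K_d$. Averaging over prompts proves the inequality. Finally, $\sum_{m\le d}\binom Hm\le(eH/d)^d$ implies $K_d\le CB^{d-1}(eH/d)^d=e\Lambda_d$. ∎

### B.3 Concentration and Pessimism

**Lemma 5.** *With probability at least $1-\delta$, there is an $r\in\mathcal R$ such that $f=R_r-R_{r^\star}$ satisfies*
$$J(\pi^\star)-J(\widehat\pi)\le\mathbb E_{\pi^\star}|f|,\qquad \mathbb E_\mu[f^2]\le24\iota/n.$$

*Proof.* Let $e_r=\mathbb E_\mu[(R_r-R_{r^\star})^2]$. The variable $(Y-R_r)^2-(Y-R_{r^\star})^2$ lies in $[-1,1]$, has mean $e_r$, and has second moment at most $4e_r$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every $r$ satisfies
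$$\widehat L(r)-\widehat L(r^\star)\ge e_r-\sqrt{\frac{8e_r\iota}{n}}-\frac{4\iota}{3n}\ge\frac{e_r}2-\frac{6\iota}n.$$
Thus $r^\star\in\widehat{\mathcal R}$, and $e_r\le24\iota/n$ for all $r\in\widehat{\mathcal R}$. It follows that
$$J(\widehat\pi)\ge\min_{r\in\widehat{\mathcal R}}J_r(\widehat\pi)\ge\min_{r\in\widehat{\mathcal R}}J_r(\pi^\star).$$
Take $r$ to attain the last minimum. ∎

## C Proofs of the Deterministic Upper Bounds

*Proof of Theorem 1.* The function $f$ of Lemma 5 has order at most $d$. By Lemma 2, $\mathbb E_{\pi^\star}|f|\le\sqrt{24e\Lambda_d\iota/n}$, and $24e<81$. ∎

*Proof of Theorem 3(a).* Fix a prompt and let $f=R_r-R_{r^\star}$. Split a trajectory before step $h$ into a prefix $p$ and a suffix $q$. Unrolling the recursion gives
$$R_r(p,q)=B_r(p)+W_r(p)\,G_r(q),\qquad W_r(p)=\prod_{t<h}\gamma_t(r_t(s_t,a_t)),$$
for some functions $B_r$ and $G_r$. Hence $\nabla_hf=\alpha W_r-\alpha'W_{r^\star}$ for constants $\alpha$ and $\alpha'$. Each of $W_r$ and $W_{r^\star}$ is positive and varies over prefixes by a factor of at most $\omega$.

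If $\alpha\alpha'\le0$, then $|\nabla_hf|=|\alpha|W_r+|\alpha'|W_{r^\star}$. So $\nabla_hf$ is $\omega^2$-controlled.

If $\alpha\alpha'>0$, the identity $y-z=\log(y/z)\int_0^1y^tz^{1-t}\,dt$ gives
$$|\nabla_hf|=|\psi|\int_0^1(|\alpha|W_r)^t(|\alpha'|W_{r^\star})^{1-t}\,dt,\qquad \psi=\log\frac{\alpha}{\alpha'}+\log W_r-\log W_{r^\star}.$$
The integral varies by a factor of at most $\omega$, and $\psi$ has order at most 1. By (2), $\nabla_hf$ is controlled with constant $\omega^2(1+(h-1)e^{C-1})$.

This constant covers both cases. By Lemma 4, $f$ is controlled with constant
$$1+C\omega^2\Big(H+\binom H2e^{C-1}\Big)\le\omega^2K_2\le\frac e4\,\omega^2CH^2e^C.$$
Average over prompts and apply Lemma 5, using $6e<25$. ∎

## D Proofs of the Deterministic Lower Bounds

### D.1 Dynamics and Behavior Policy

Let $\ell=\lfloor H/(3d)\rfloor$ and $m=\lfloor\log_2N\rfloor$. There are $m$ equally likely prompts, each with its own copy of the following MDP. Masses are probabilities under $\mu$ conditional on the prompt.

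The actions are $\pm1$, and the states lie in three lanes called *main*, *wait* and *done*. At step 1, action $+1$ has probability $2/C$ and leads to main, while $-1$ leads to wait. Then come $d$ *blocks* of $\ell$ steps, separated by $d-1$ *rinses* of $\ell+1$ steps. These fit within the horizon, and any remaining steps are padding. During blocks and padding, both actions preserve the lane and $\mu$ is uniform.

During a rinse the transitions are as follows.

- From main, action $+1$ stays in main and action $-1$ leads to done.
- From wait, action $+1$ leads to main and action $-1$ stays in wait.
- From done, both actions stay in done.
- At the last step of the rinse, every transition into done is redirected to wait.

We choose $\mu$ so that $(\text{main},+1)$ has mass $1/C$ at every step of the rinse. The pair $(\text{wait},+1)$ has mass $y/C$ at each of the first $\ell$ steps, where $y=(C-3)/\ell$, and mass $1/C$ at the last step.

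This is feasible. The wait lane starts with mass $(C-2)/C=(\ell y+1)/C$. The main lane has mass $2/C$ before and after the rinse, and mass $(1+y)/C$ in between.

A trajectory that starts a rinse in main ends it there only if it never leaves. This has probability $q=\frac12(1+y)^{-\ell}$. Since $\ell\ge(C-3)^2$ and $\log(1+y)\ge y-y^2/2$, we have $1/q\ge2e^{C-7/2}\ge e^C/17$.

Let $\bar a_j$ be the mean action in block $j$ if the trajectory is in main during that block, and zero otherwise. Put $Z=\prod_{j=1}^d\bar a_j$. Block actions are uniform and independent of the lanes, and $\ell\ge H/(6d)$. Therefore
$$\mathbb E_\mu[Z^2]=\frac2C\,q^{d-1}\ell^{-d}\le\frac{102^d}{\Lambda_d}.\tag{3}$$

### D.2 Rewards and Aggregation Rules

The candidate rewards are indexed by one sign $\vartheta$ per prompt, and they use a parameter $\eta\in(0,1]$. Write each reward as $(1+w)/2$. In the main lane, set $w=\eta\vartheta a$ during block 1 and $w=a$ during the other blocks, where $a$ is the action. Set $w=0$ everywhere else. Let $\bar w_j$ be the mean of $w$ over block $j$, and let $Y$ be Bernoulli with mean equal to the outcome.

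Put $\Delta=8\varepsilon$, and write $R_\pm$ for the outcomes at a prompt under the two signs. We choose $\sigma$ and $\eta$ so that:

1. $R_\pm\in[1/4,3/4]$ and $|R_+-R_-|\le2\Delta|Z|$.
2. For every policy, the suboptimalities at a prompt under the two signs sum to at least $\Delta$.
3. It is optimal to stay in main, playing $\vartheta$ in block 1 and $+1$ at all other steps.

Every step of the policy in property 3 has mass at least $1/C$, so $C_{sa}(\pi^\star)\le C$.

**The rule for Theorem 2.** Take $\sigma=\frac12+\frac12\prod_j\bar w_j$ and $\eta=\Delta\le1/2$. Then $R_\pm=\frac12\pm\frac12\Delta Z$, and all three properties follow.

**The rule for Theorem 3(b).** Take $d=2$, $\lambda=\log\omega$ and $\eta=8\Delta/\lambda\le1$. Use the terminal constant $1/2$ and the stage maps
$$\sigma_h(u,v)=\begin{cases}\frac12+e^{-\lambda(1-u)/\ell}\,(v-\frac12)&\text{in block 1},\\ v+(2u-1)/(4\ell)&\text{in block 2},\\ v&\text{otherwise}.\end{cases}$$
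The spread is $\omega$, and the outcome is $\frac12+\frac14g(\bar w_1)\bar w_2$ with $g(t)=e^{-\lambda(1-t)/2}$.

On $[-1,1]$, the function $g$ is convex, takes values in $(0,1]$, and has derivative in $[\lambda/4,\lambda/2]$. This gives property 3. It also gives $|R_+-R_-|\le\lambda\eta|Z|/4=2\Delta|Z|$, and hence property 1.

The optimal value under either sign is $\frac12+\frac14g(\eta)$. By convexity, every trajectory has $R_++R_-\le1+\frac14(g(\eta)+g(-\eta))$. The two suboptimalities thus sum to at least $\frac14(g(\eta)-g(-\eta))\ge\lambda\eta/8=\Delta$, which is property 2.

### D.3 Reduction to Testing

We use Assouad's method (Yu, 1997). For Bernoulli means in $[1/4,3/4]$, the KL divergence is at most six times their squared difference. By property 1, flipping one sign changes the law of the data by KL divergence at most $24n\Delta^2\mathbb E_\mu[Z^2]/m$. Suppose that
$$n\le\frac{m}{48\Delta^2\,\mathbb E_\mu[Z^2]}.$$
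By Pinsker's inequality, the corresponding total variation distance is then at most $1/2$.

Draw the signs uniformly. Let $T$ be the average over prompts of the learner's suboptimality, with each term truncated at $\Delta$. Property 2 survives this truncation, so pairing the two signs at each prompt gives $\mathbb E[T]\ge\Delta/4$. Since $T\le\Delta$, we get $\mathbb P(T>\Delta/8)\ge1/7$.

For some choice of signs, the learner therefore fails to be $\varepsilon$-optimal with probability greater than $0.1$. Together with (3), this proves Theorems 2 and 3(b). ∎

## E Proof of the Stochastic Upper Bound

### E.1 A Crossing Lemma

We return to the chain of Appendix B.1 and discard states of probability zero. Let $\nu$ be any nonnegative measure on paths whose marginal on each pair $(X_h,X_{h+1})$ is at most that of $\mu$.

The *level* of a state is $\log_2(1/u_h)\in[0,\infty]$. A *window* is an interval $I=[a,b)$ of levels, and we write $\Gamma_I=\Gamma_\theta$ with $\theta=2^{1-b}$. A path *$k$-crosses $I$ during $[t,t']$* if there are times $t\le\alpha<\beta\le t'$ such that:

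- its level is below $a$ at time $\alpha$ and at least $b$ at time $\beta$;
- at every time strictly in between, its level is in $I$ and at most $k$ states have levels in $I$.

We will need to compare windows. Let $I'=[a',b')\subseteq I$ have length at least 1, and suppose no state has its level in $[a',b)$ at time $t$. Then
$$\Gamma_{I'}(t,t')\le2\,\Gamma_I(t,t').\tag{4}$$
To see this, let $\theta'\ge\theta$ be the two thresholds. Always $(u_t/\theta'-1)_+\le(u_t/\theta-1)_+$. Also, either $u_t\ge\theta'$ or $u_t\le\theta/2$, so $(1-u_t/\theta')_+\le2(1-u_t/\theta)_+$. Now apply (1).

**Lemma 6 (Crossings).** *Let $0\le k\le D$ be integers, and let $I=[a,b)$ have length $16^{D+1}$. Suppose no state has its level in $I$ at time $t$. Then the paths that $k$-cross $I$ during $[t,t']$ have $\nu$-mass at most $2^{7k-D}\,\Gamma_I(t,t')$.*

*Proof.* If $k=0$, a crossing is a single jump. By (1), applied at the states of level at least $b$,
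$$\Gamma_I(h,h+1)\ge(2^{b-a-1}-1)\;\mu(\text{level}<a\text{ at }h,\ \text{level}\ge b\text{ at }h+1).$$
The prefactor is at least $2^D$. Summing over $h$ proves this case, and in particular the case $D=0$.

Now let $k\ge1$, and use induction on $D$. Divide $I$ into 16 equal windows, and call the eight odd-numbered ones *markers*. For each crossing path, fix its times $\alpha$ and $\beta$.

**Step 1: paths that $(k-1)$-cross some marker during $[t,t']$.** By the induction hypothesis and (4), these have mass at most
$$8\cdot2^{7(k-1)-(D-1)}\cdot2\,\Gamma_I(t,t')=\tfrac14\,2^{7k-D}\,\Gamma_I(t,t').$$

**Step 2: every other crossing contains seven ascents.** Call a time in $[t,t']$ *concentrated* if some state has its level in $I$ and all such states lie in one marker. An *ascent* is a pair of consecutive concentrated times in which the later marker has the higher levels.

Take a crossing path not counted in Step 1, and a marker $[a',b')$. Let $\beta'$ be the first time after $\alpha$ at which the path's level is at least $b'$. Let $\alpha'$ be the last time before $\beta'$ at which its level is below $a'$.

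Since this is not a $(k-1)$-crossing, the marker contains $k$ states at some time in $(\alpha',\beta')\subseteq(\alpha,\beta)$. That time is concentrated, because $I$ then contains at most $k$ states. It precedes $\beta'$, whereas the corresponding time for a higher marker is at least $\beta'$. So $(\alpha,\beta)$ contains concentrated times for all eight markers in increasing order, and hence at least seven ascents.

**Step 3: the mass of one ascent.** Fix an ascent $(t_1,t_2)$. We claim that the crossing paths with $\alpha<t_1<t_2<\beta$ have mass at most
$$4\cdot2^{7k-D}\,\Gamma_I(t_1,t_2).\tag{5}$$
Let $I'=[a',b')$ be the window directly after the marker occupied at $t_1$. No state has its level in $[a',b)$ at time $t_1$. Each of these paths is below $I'$ at $t_1$ and above it at $t_2$, so it $k$-crosses $I'$ during $[t_1,t_2]$. If $k\le D-1$, the induction hypothesis and (4) give (5).

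If $k=D$, consider a state with level in $I$ at time $t_2$. It lies in a higher marker, so $2^{1-b}\le u_{t_2}\le2^{-a'-1}$. Conditional on this state, Markov's inequality shows that the level at $t_1$ was below $a'$ with probability at most $1/2$. Otherwise that level was at least $b$.

The second entry of (1) attains the minimum at this state, and by the preceding sentences it is at least $1/4$. Hence $\mu(\text{level in }I\text{ at }t_2)\le4\Gamma_I(t_1,t_2)$, which again implies (5).

**Step 4: summation.** Distinct ascents span time intervals with disjoint interiors. By Steps 2 and 3, the paths not counted in Step 1 have mass at most $\frac47\,2^{7k-D}\,\Gamma_I(t,t')$. Since $\frac14+\frac47<1$, the induction is complete. ∎

### E.2 Proof of Theorem 4

Fix steps $i<j$ and a pair $x$ at step $i$. Apply Lemma 6 to the chain $X_i=(s_i,a_i)$, $X_h=s_h$ for $h>i$, with $\nu$ equal to the law of $\pi^\star$ divided by $C$. Coverage gives the required domination of pair marginals.

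Set $\varepsilon'=\varepsilon/(2dSA)$, $k=S$, $D=7S+\lceil\log_2(C/\varepsilon')\rceil$ and $I=[1,1+16^{D+1})$. All levels at time $i$ are $0$ or $\infty$, and $1+16^{D+1}\le L$. A path that starts at $x$ and has level at least $L$ at time $j$ must $S$-cross $I$. Therefore
$$\mathbb P_{\pi^\star}\big((s_i,a_i)=x,\ \mu(x\mid s_j)\le2^{-L}\big)\le C\,2^{7S-D}\le\varepsilon'.$$

Suppose $\sigma$ depends on steps $h_1<\dots<h_d$, and put $z_t=(s_{h_t},a_{h_t})$. Call $(z_1,\dots,z_d)$ *good* if $\mu(z_t\mid s_{h_{t+1}})>2^{-L}$ for all $t<d$. By a union bound, the tuple is good with probability at least $1-\varepsilon/2$ under $\pi^\star$. For a good tuple, the Markov property and coverage give
$$\mu(z_1,\dots,z_d)=\mu(z_d)\prod_{t<d}\mu(z_t\mid s_{h_{t+1}})\ge\frac{2^{-(d-1)L}}{C}\,\mathbb P_{\pi^\star}(z_1,\dots,z_d).$$
The function $f$ of Lemma 5 depends only on this tuple, and $|f|\le1$. Hence
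$$\mathbb E_{\pi^\star}|f|\le\frac\varepsilon2+\sqrt{\frac{24\,C\,2^{(d-1)L}\iota}{n}}\le\varepsilon.\qquad∎$$

## F Proof of the Stochastic Lower Bound

**From flows to MDPs.** Consider a layered graph with one initial state, carrying a red flow of total mass 1 and a blue flow of total mass $M$. Give each state a red action and a blue action. An action moves to the next layer in proportion to the outgoing flow of its color, and arbitrarily if there is none. Let $\mu$ choose colors in proportion to the masses present at the state.

By induction over layers, the occupancy of $\mu$ is the flow divided by $1+M$. The occupancy of the always-red policy is the red flow.

Let the first step send the two colors to separate states, and call $\mu(a_1=\text{red}\mid s)$ the *temperature* of $s$. These two states have temperatures 1 and 0. By the Markov property, the temperature of every later state is the mass-weighted average of the temperatures from which its flow arrives. We can therefore specify the MDP by splitting and merging colored mass, and compute temperatures by averaging.

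**Exchangers.** An *exchanger* with ratio $M$ and leak $\lambda$ takes a red state at temperature $x$ and a blue state, of $M$ times its mass, at temperature $y$. It returns all the red mass in one state at temperature $\lambda x+(1-\lambda)y$, and all the blue mass in another. Total mass times temperature is conserved. So if $y=0$, the blue output has temperature at most $x/M$.

Put $k=\lfloor(S-3)/4\rfloor$ and $M_0=\lfloor C/7\rfloor\ge2$. The exchanger $E_0$ releases the blue mass in $M_0$ equal portions. Each portion is merged with the red state and, one step later, moved to a common output state. Thus $E_0$ has leak $\lambda_0=2^{-M_0}$, uses at most three states per layer, and takes $T_0=2M_0$ steps.

Given $E_j$, we build $E_{j+1}$ with ratio $M_{j+1}=(1+1/k)M_j$. Regard the red input as $k$ equal packets, numbered $1,\dots,k$, and the blue input as $k+1$ equal packets, numbered $0,\dots,k$. A blue packet has $M_j$ times the mass of a red one. Packets remain in the two input states until they are needed. For $i=1,\dots,k$:

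1. Run $E_j$ on red packet $i$ and blue packet $i-1$, then move that blue packet to the blue output.
2. Run $E_j$ on red packet $i$ and the unused blue packet $i$, then move the red packet to the red output.

Finally, move blue packet $k$ to the blue output.

At any time we store two inputs, two outputs and one copy of $E_j$. Hence $E_k$ uses at most $4k+3\le S$ states per layer. Transfers between runs take one step, so $T_{j+1}\le2k(T_j+1)+1\le5kT_j$. Therefore $T_k+2\le CS^S$.

**The leak is squared at each level.** By linearity, take input temperatures 1 and 0. Let $x_i$ and $y_i$ be the temperatures of red and blue packet $i$ after their first runs, except that $y_0=0$ is the initial temperature of blue packet 0. For $i\ge1$,
$$x_i\le\lambda_j+y_{i-1},\qquad y_i\le x_i/M_j\le x_i/2.$$
By induction, $x_i\le2\lambda_j$. The second run multiplies this temperature by $\lambda_j$, so $\lambda_{j+1}\le2\lambda_j^2$. Since $M_0-1\ge C/21$,
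$$2\lambda_k\le(2\lambda_0)^{2^k}\le2^{-C2^k/21}.$$

**The learning problem.** After the first step, run $E_k$ and then idle until step $H$. At that step let $\mu$ be uniform. For an unknown action $\vartheta$, define
$$r_1(s_1,a)=\mathbf 1\{a=\text{red}\},\qquad r_H(s,a)=\mathbf 1\{s\text{ is the red output},\ a=\vartheta\},$$
and let $Y=r_1r_H$. The policy that plays red until step $H$ and then plays $\vartheta$ has value 1. Its concentrability is $2(1+M_k)\le2+2eM_0\le7M_0\le C$.

The labels under the two candidates can differ only if the trajectory starts with the red action and ends in the red output. This event has probability at most $\lambda_k$. If $n\le1/(2\lambda_k)$, the two laws of the data are therefore within total variation $1/2$.

The values of any policy under the two candidates sum to at most 1, so no policy is $\varepsilon$-optimal for both when $\varepsilon<1/2$. Every learner thus fails with probability at least $1/4$ under one of them. Hence
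$$n^\star(\varepsilon)\ge\frac1{2\lambda_k}\ge2^{C2^k/21},$$
which proves Theorem 5. ∎
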